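# A Short Proof of Determinization for Length-Windowed Symbolic Regular Expressions with Memory and Output

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a short proof of a theorem of Alevizos, Artikis and Paliouras: if a symbolic regular expression with memory and output is restricted to strings of length at most $w$, then its language is recognized by a deterministic symbolic register transducer. The original proof passes through five automaton constructions. Ours stores the $i$-th event in the $i$-th register and tests one Boolean formula per input length. It works over any structure and yields $2w+1$ states and $w-1$ registers, although the guards may be exponentially large. The number of registers is optimal in the worst case.

The original report also contains a different notion of window, which bounds only the span of the marked events. We show that the statement is false for that notion in general, and true when every terminal that reads or writes a register marks its event.

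**Keywords:** Register Automata, Symbolic Automata, Determinization, Complex Event Recognition

## 1 Introduction

In Complex Event Recognition (CER), a user describes combinations of events by means of patterns, and a system reports their occurrences in a stream. Many patterns compare events with one another, so an automaton that recognizes them needs memory. Alevizos, Artikis and Paliouras [1] propose a language for such patterns, *Symbolic Regular Expressions with Memory and Output* (SREMO), and an automaton model, *Symbolic Register Transducers* (SRT).

An SRT can guess which events are worth storing, and in general this guess cannot be eliminated. The central positive result of [1] is that a window removes the obstacle: every windowed SREMO has a deterministic SRT with the same language. Their treatment of negation rests on this result. Its proof builds a non-deterministic automaton and transforms it four times.

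We observe that none of these automata is needed. On a string of at most $w$ events, a deterministic automaton can store everything it reads. Whether the stored string satisfies the pattern is a Boolean combination of tests on the registers, and any such combination is a legal guard.

The word "window" needs some care. The discussion and the proof in [1] bound the *length of the string*. The displayed definition in [1, Section 5.1.2] bounds the *span of the match*, that is, the extent of the marked events. The two notions differ, and we treat both.

The contributions are the following:

- For length windows, we prove the theorem for all SREMO over all structures, with $2w+1$ states and $w-1$ registers (Theorem 13). The whole proof is in Appendices A.1 and A.2 and uses no external result. Closure under complement follows at once (Corollary 15).
- We show that one fixed expression over $(\mathbb N,=)$ needs $w-1$ registers under a length window of size $w$. Under a span window, the same expression has no deterministic SRT (Propositions 11 and 16).
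- For span windows, we prove determinization provided that every terminal that reads or writes a register marks its event (Theorem 17).

The first item does not depend on the other two.

**Example 1.** We borrow the stock market setting of [1]. An event has a type and a company identifier, and we look for a purchase followed later by a sale for the same company. In the following string, events 1 and 3 form such a pair.

| index | 1 | 2 | 3 |
|---|---|---|---|
| type | buy | buy | sell |
| id | 7 | 4 | 7 |

## 2 Related Work

We first credit the ideas from automata theory on which we draw, and then compare our proof with the existing one.

### 2.1 Automata with memory: theory

Register automata are due to Kaminski and Francez [8], and our lower bound is the standard argument about repeated values in that model. SREMO extend the regular expressions with memory of Libkin, Tan and Vrgoč [9].

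Both ingredients of our only lemma are known. The first is to read an expression with memory as a classical expression over a finite alphabet of instructions. This is the idea behind the ref-words of Schmid [11], and Piórkowski [10] separates control from data in a similar way. The second is to replace a register by a name for the input position that it holds. This is symbolic execution, developed for register automata by Vaandrager and Midya [12, Section 3.2]. We prove the version that we need.

For span windows we also use the subset construction with minterms, familiar from symbolic automata [4]. Guards that inspect a bounded number of recent events appear in symbolic lookback automata; see Hitarth and Praveen [7] and the earlier transducers of D'Antoni and Veanes [5]. The principle that guards determined by the input alone permit determinization is explicit in the work of D'Souza and Tabareau [6] on timed automata.

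### 2.2 Windowed determinization in CER

Alevizos, Artikis and Paliouras gave earlier versions of the theorem in [2, 3]. We know of no proof other than theirs. In [1, Appendix A.7] it has five stages:

1. Compile the expression into an automaton.
2. Eliminate the $\epsilon$-transitions.
3. Make each transition write at most one register, using a construction from [3].
4. Unroll the automaton into a tree of depth $w$, with a fresh register for each writing edge, and prove that the tree simulates it.
5. Apply a subset construction with minterms, and prove that the merged branches do not corrupt each other's registers.

Our formulas have a counterpart in stage 4, which also enumerates bounded paths and looks up the last write to each register. The difference is that we assign registers to *input positions*, rather than to edges of a tree. All alternatives then share the same memory contents, and the choice among them becomes a disjunction inside a guard.

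| | Proof in [1] | Proof of Theorem 13 |
|---|---|---|
| Intermediate automata | four | none |
| Registers | one per writing edge of the tree | $w-1$ |
| States | sets of tree nodes | a counter and one bit |
| Invariant | correspondences between runs and between register copies | register $x_j$ holds event $j$ |

## 3 Symbolic Regular Expressions with Memory and Output

Sections 3.1 and 3.2 recall the notions of [1]. Section 3.3 states the lemma that we need.

### 3.1 Conditions

Fix a structure, consisting of a universe $\mathcal U$ of *events* and any collection of relations on it. A *string* is a finite sequence $S=t_1\cdots t_n$ of events. We make no assumption of finiteness or decidability, and equality need not be among the relations.

**Definition 2 (Condition).** A *condition* is a Boolean combination of $\top$ and of atoms $P(z_1,\dots,z_m)$, where $P$ is a relation and each $z_j$ is a register or the head symbol $\sim$.

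A *valuation* $v$ is a partial map from registers to events. The empty valuation is $\sharp$, and $v[W\leftarrow u]$ results from $v$ by writing $u$ to every register in $W$.

We write $(u,v)\models\phi$ if $\phi$ is true when $\sim$ denotes $u$ and each register $r$ denotes $v(r)$. An atom that mentions an empty register is false.

We abbreviate $\neg\top$ as $\bot$. An empty disjunction is $\bot$ and an empty conjunction is $\top$.

### 3.2 SREMO syntax and semantics

**Definition 3 (SREMO).** A *terminal* has the form $\phi\uparrow o\downarrow W$. Here $\phi$ is a condition, $o\in\{\bullet,\otimes\}$ is an output, and $W$ is a set of at most one register, omitted when empty. The terminal *marks* its event if $o=\bullet$. A *SREMO* is built from $\emptyset$, $\epsilon$ and terminals with the operators $+$, $\cdot$ and $^*$.

**Example 4.** The pattern of Example 1 is $e_0:=s^*\cdot b\cdot s^*\cdot c$, where

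$$s:=\top\uparrow\otimes,\qquad b:=\mathit{Buy}(\sim)\uparrow\bullet\downarrow\{r\},\qquad c:=(\mathit{Sell}(\sim)\wedge \mathit{SameId}(\sim,r))\uparrow\bullet .$$

**Definition 5 (Semantics).** The relation $(e,S,M,v)\vdash v'$ says that $e$ can read $S$, mark the set of indices $M$, and change the valuation from $v$ to $v'$. Events keep their indices when a string is split. The relation never holds for $e=\emptyset$. Otherwise it holds exactly in these cases:

1. $e=\epsilon$, $S$ and $M$ are empty, and $v'=v$.
2. $e=\phi\uparrow o\downarrow W$, $S$ is one event $u$, $(u,v)\models\phi$ and $v'=v[W\leftarrow u]$. The set $M$ consists of the index of $u$ if $o=\bullet$, and is empty otherwise.
3. $e=e_1+e_2$, and the relation holds for $e_1$ or for $e_2$.
4. $e=e_1\cdot e_2$, $S=S_1S_2$ and $M=M_1\cup M_2$, where $(e_1,S_1,M_1,v)\vdash v''$ and $(e_2,S_2,M_2,v'')\vdash v'$ for some $v''$.
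5. $e=e_1^*$, and the relation holds for some power $e_1^k$, where $e_1^0=\epsilon$ and $e_1^{k+1}=e_1\cdot e_1^k$.

We call $M$ a *match* of $e$ on $S$ if $(e,S,M,\sharp)\vdash v'$ for some $v'$. The language $\mathit{Lang}(e)$ consists of the strings on which $e$ has a match.

### 3.3 Traces

**Definition 6 (Trace).** Let $A$ be the finite set of terminals of $e$. Read as a classical regular expression over the alphabet $A$, the expression $e$ denotes a set $\mathit{Tr}(e)\subseteq A^*$, whose elements we call *traces*.

Let $\tau=a_1\cdots a_n\in A^*$, with $a_i=\phi_i\uparrow o_i\downarrow W_i$. Put $\mathit{marks}(\tau):=\{i: o_i=\bullet\}$. The formula $\psi_{\tau,i}$, over new variables $x_1,\dots,x_i$, is obtained from $\phi_i$ as follows:

- each atom that mentions a register outside $W_1\cup\dots\cup W_{i-1}$ becomes $\bot$;
- in the other atoms, $\sim$ becomes $x_i$, and each register $r$ becomes $x_j$ for the largest $j<i$ with $r\in W_j$.

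**Lemma 7.** *A set $M$ is a match of $e$ on $t_1\cdots t_n$ if and only if there is a trace $\tau\in\mathit{Tr}(e)$ of length $n$ such that $\mathit{marks}(\tau)=M$ and $\psi_{\tau,1},\dots,\psi_{\tau,n}$ are all true under the assignment $x_j\mapsto t_j$.*

*Proof.* See Appendix A.1. ∎

**Example 8.** The traces of $e_0$ of length 3 are $bsc$ and $sbc$. The first gives the formulas $\mathit{Buy}(x_1)$, $\top$ and $\mathit{Sell}(x_3)\wedge\mathit{SameId}(x_3,x_1)$. All three hold on the string of Example 1, so $\{1,3\}$ is a match.

## 4 Symbolic Register Transducers

We only need transducers without $\epsilon$-transitions. A transducer is always taken over the same structure as the expression with which it is compared.

**Definition 9 (SRT).** An *SRT* $T$ has finite sets of states, registers and transitions, a start state, and a set of final states. A transition has the form $q,\ \phi\uparrow o\downarrow W\rightarrow q'$, where $W$ is a set of registers. In state $q$ with valuation $v$, it is *enabled* on the event $u$ if $(u,v)\models\phi$. Taking it consumes $u$ and leads to state $q'$ with valuation $v[W\leftarrow u]$.

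A *run* begins in the start state with valuation $\sharp$ and takes one enabled transition per event. It is *accepting* if it ends in a final state and its last transition, if there is one, outputs $\bullet$. The language $\mathit{Lang}(T)$ consists of the strings with an accepting run.

**Definition 10 (Deterministic SRT).** An SRT is *deterministic* if at most one transition is enabled for each state, valuation and event. It is *complete* if at least one is.

The displayed definition in [1] constrains only transitions with different targets, but the accompanying text and proofs require the run to be unique. Definition 10 expresses that requirement. The transducers that we construct satisfy both versions.

As in [1], determinization is *output-agnostic*: it must preserve the language, but need not preserve the matches.

## 5 Determinization and complement

We first quantify the obstacle to determinization, and then consider the two kinds of window in turn.

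### 5.1 Memory required by deterministic SRT

Over the structure $(\mathbb N,=)$, let

$$e_{\mathrm{rep}}:=(\top\uparrow\otimes)^*\cdot(\top\uparrow\otimes\downarrow\{r\})\cdot(\top\uparrow\otimes)^*\cdot(({\sim}=r)\uparrow\bullet).$$

Its language consists of the strings whose last event also occurs earlier.

**Proposition 11.** *Let $n\ge2$. A deterministic SRT over $(\mathbb N,=)$ that agrees with $\mathit{Lang}(e_{\mathrm{rep}})$ on all strings of length $n$ has at least $n-1$ registers.*

*Proof.* Suppose that it has fewer. It accepts $1,\dots,n-1,1$, so it has a run on $1,\dots,n-1$, and this run is unique. At the end of the run, some $i\in\{1,\dots,n-1\}$ is in no register, and neither is $n$. Every atom therefore has the same truth value whether the next event is $i$ or $n$, and the same transitions are enabled. Hence the strings $1,\dots,n-1,i$ and $1,\dots,n-1,n$ are both accepted or both rejected. But only the first is in the language. ∎

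### 5.2 Length windows

**Definition 12 (Windows).** Let $\mathit{span}(M):=\max M-\min M+1$, with $\mathit{span}(\emptyset):=0$. For a SREMO $e$ and an integer $w\ge1$, put

$$
\begin{aligned}
L_{\mathrm{len}}(e,w)&:=\{S\in\mathit{Lang}(e): |S|\le w\},\\
L_{\mathrm{span}}(e,w)&:=\{S: e\text{ has a match }M\text{ on }S\text{ with }\mathit{span}(M)\le w\}.
\end{aligned}
$$

The construction in [1, Appendix A.7] keeps the runs of length at most $w$, so the language that it addresses is $L_{\mathrm{len}}(e,w)$. The following is that theorem, with bounds added.

**Theorem 13.** *For every SREMO $e$ over any structure and every $w\ge1$, there is a complete deterministic SRT $T$, with $2w+1$ states and $w-1$ registers, such that $\mathit{Lang}(T)=L_{\mathrm{len}}(e,w)$. All transitions of $T$ output $\bullet$.*

*Proof.* See Appendix A.2. ∎

**Example 14.** Take $e_0$ and $w=3$. For each length $n$, we form the disjunction $\Phi_n$ over the traces of that length. Omitting conjuncts $\top$, we get

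$$
\begin{aligned}
\Phi_1&=\bot,\\
\Phi_2&=\mathit{Buy}(x_1)\wedge\mathit{Sell}(x_2)\wedge\mathit{SameId}(x_2,x_1),\\
\Phi_3&=\bigl(\mathit{Buy}(x_1)\wedge\mathit{Sell}(x_3)\wedge\mathit{SameId}(x_3,x_1)\bigr)\vee\bigl(\mathit{Buy}(x_2)\wedge\mathit{Sell}(x_3)\wedge\mathit{SameId}(x_3,x_2)\bigr).
\end{aligned}
$$

The transducer stores the first two events in $x_1$ and $x_2$. At step $n$ it tests $\Phi_n$, with the head in place of $x_n$, and records the answer in its state. On the string of Example 1 the answers are no, no and yes.

**Corollary 15.** *For every SREMO $e$ and every $w\ge1$, the language $\mathcal U^*\setminus L_{\mathrm{len}}(e,w)$ is recognized by a deterministic SRT with $2w+1$ states and $w-1$ registers.*

*Proof.* The transducer of Theorem 13 has exactly one run on each string and always outputs $\bullet$. Exchange its final and non-final states. ∎

### 5.3 Span windows

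A span window does not constrain unmarked events, even if they are stored. For this reason the theorem cannot hold in general under the displayed definition of [1].

**Proposition 16.** *For every $w\ge1$, no deterministic SRT over $(\mathbb N,=)$ recognizes $L_{\mathrm{span}}(e_{\mathrm{rep}},w)$.*

*Proof.* Every match of $e_{\mathrm{rep}}$ is a singleton, so $L_{\mathrm{span}}(e_{\mathrm{rep}},w)=\mathit{Lang}(e_{\mathrm{rep}})$. By Proposition 11, a deterministic SRT for this language would have at least $n-1$ registers for every $n\ge2$. ∎

The statement becomes true when the window covers all uses of the registers.

**Theorem 17.** *Let $e$ be a SREMO, over any structure, in which every terminal that mentions a register, in its condition or in its write set, has output $\bullet$. For every $w\ge1$, the language $L_{\mathrm{span}}(e,w)$ is recognized by a complete deterministic SRT with $w$ registers.*

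*Proof.* See Appendix A.3. ∎

The hypothesis holds for $e_0$ and for all patterns displayed in the experimental section of [1]. It is preserved when the streaming prefix $(\top\uparrow\otimes)^*$ is added.

## 6 Complexity

By Proposition 11 with $n=w$, any deterministic SRT for $L_{\mathrm{len}}(e_{\mathrm{rep}},w)$, where $w\ge2$, has at least $w-1$ registers. The register bound of Theorem 13 is therefore optimal in the worst case.

The construction for Theorem 13 is effective and purely syntactic, with no satisfiability tests. It produces $4w$ transitions. The guard used at step $n$ has up to $|A|^n$ disjuncts, each consisting of $n$ renamed conditions of $e$. The total size can thus be exponential in $w$, as can the unrolled tree of [1]. We make no claim of faster recognition.

## 7 Discussion and Conclusions

Determinization under a length window follows from two facts. The strings of a given length in $\mathit{Lang}(e)$ are described by one quantifier-free formula, and a string of bounded length fits in the registers. Under a span window the statement fails in general, but it holds if all terminals that use registers mark their events.

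Traces also give the translation from expressions to non-deterministic transducers, which our proof does not need. An $\epsilon$-free finite automaton for $\mathit{Tr}(e)$ is already an SRT, since its edges are labelled by terminals. By the claim in Appendix A.1, its runs that end in a final state mark exactly the matches of $e$.

## A Appendix

### A.1 Proof of Lemma 7

Let $\tau=a_1\cdots a_n\in A^*$, with $a_i=\phi_i\uparrow o_i\downarrow W_i$, and let $S=t_1\cdots t_n$ have the same length. Say that $\tau$ *takes $v$ to $v'$ on $S$* if the valuations

$$v_0:=v,\qquad v_i:=v_{i-1}[W_i\leftarrow t_i]$$

satisfy $v_n=v'$ and $(t_i,v_{i-1})\models\phi_i$ for all $i$.

We claim that $(e,S,M,v)\vdash v'$ if and only if some $\tau\in\mathit{Tr}(e)$ takes $v$ to $v'$ on $S$ and marks exactly the events with indices in $M$. The proof is by induction on $e$.

- For $\emptyset$, $\epsilon$ and terminals, this is Definition 5.
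- For $e_1+e_2$, use $\mathit{Tr}(e_1+e_2)=\mathit{Tr}(e_1)\cup\mathit{Tr}(e_2)$.
- For $e_1\cdot e_2$, a word $\tau_1\tau_2$ takes $v$ to $v'$ on $S$ exactly when $S=S_1S_2$, where $\tau_1$ takes $v$ to some $v''$ on $S_1$ and $\tau_2$ takes $v''$ to $v'$ on $S_2$. It marks the events marked by either part.
- For $e_1^*$, the previous step gives the claim for every power $e_1^k$, and $\mathit{Tr}(e_1^*)=\bigcup_k\mathit{Tr}(e_1^k)$.

Now take $v=\sharp$. Then $v_{i-1}(r)=t_j$ for the largest $j<i$ with $r\in W_j$, and $r$ is empty if there is no such $j$. Thus each atom of $\phi_i$ has the same truth value under $(t_i,v_{i-1})$ as its replacement in $\psi_{\tau,i}$ has under $x_j\mapsto t_j$. Hence $(t_i,v_{i-1})\models\phi_i$ if and only if $\psi_{\tau,i}$ is true, and the lemma follows from the claim. ∎

### A.2 Proof of Theorem 13

For $1\le n\le w$, let

$$\Phi_n(x_1,\dots,x_n):=\bigvee_{\tau\in\mathit{Tr}(e)\cap A^n}\ \bigwedge_{i=1}^{n}\psi_{\tau,i}.$$

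The disjunction is finite because $A$ is finite. By Lemma 7,

$$t_1\cdots t_n\in\mathit{Lang}(e)\iff\Phi_n(t_1,\dots,t_n)\text{ is true}.\tag{1}$$

The registers of $T$ are $x_1,\dots,x_{w-1}$, so $\gamma_n:=\Phi_n(x_1,\dots,x_{n-1},\sim)$ is a condition. The states are the start state $q_0$, at *level* $0$, and two states $q_n^+$ and $q_n^-$ at each level $n=1,\dots,w$. The final states are the $q_n^+$, together with $q_0$ if the empty word is a trace of $e$. All transitions output $\bullet$, and they are as follows.

- For $1\le n\le w$, each state at level $n-1$ goes to $q_n^+$ under $\gamma_n$ and to $q_n^-$ under $\neg\gamma_n$. Both transitions write $x_n$ if $n<w$, and write nothing if $n=w$.
- Each state at level $w$ goes to $q_w^-$ under $\top$, writing nothing.

Every state has either two complementary guards or the single guard $\top$. Hence $T$ is deterministic and complete.

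Consider the run on $t_1\cdots t_n$. If $1\le n\le w$, then just before the last event the run is at level $n-1$, and $x_j$ holds $t_j$ for every $j<n$. By (1), it ends in $q_n^+$ if the string is in $\mathit{Lang}(e)$, and in $q_n^-$ otherwise. If $n>w$, it ends in the non-final state $q_w^-$. If $n=0$, it ends in $q_0$, which by Lemma 7 is final exactly when the empty string is in $\mathit{Lang}(e)$. Therefore $\mathit{Lang}(T)=L_{\mathrm{len}}(e,w)$. ∎

### A.3 Proof of Theorem 17

Let $A_\bullet\subseteq A$ be the set of marking terminals. The traces whose marks have span at most $w$ form the regular language

$$K:=\mathit{Tr}(e)\setminus A^*A_\bullet A^{w-1}A^*A_\bullet A^* .$$

**Memory.** We use registers $y_0,\dots,y_{w-1}$, with subscripts read modulo $w$, and always write $t_i$ to $y_i$. Let $\beta_i$ be the valuation after $i$ such writes. It depends only on the input.

For $\tau\in A^*$, obtain the condition $\theta_{\tau,i}$ from $\psi_{\tau,i}$ by replacing $x_i$ with $\sim$, and $x_j$ with $y_j$ for each $j<i$. Suppose that $\tau=a_1\cdots a_n\in K$ and that $x_j$, with $j<i$, occurs in $\psi_{\tau,i}$. Then $a_j$ writes a register and $a_i$ reads it, so both mark their events. It follows that $i-j<w$, and hence $\beta_{i-1}(y_j)=t_j$. Lemma 7 now gives

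$$t_1\cdots t_n\in L_{\mathrm{span}}(e,w)\iff\exists\,\tau\in K\cap A^n\ \ \forall i\le n:\ (t_i,\beta_{i-1})\models\theta_{\tau,i}.\tag{2}$$

**Control.** The condition $\theta_{\tau,i}$ is determined by $a_i$ and by the following finite information: for each register of $e$, whether it was written before step $i$ and, if so, the position of its last write modulo $w$. These conditions therefore belong to a finite set $\Theta$.

Take an $\epsilon$-free finite automaton for $K$. Extend its states to record this information and the current position modulo $w$, and relabel each edge by the corresponding condition. The result is a classical non-deterministic automaton $N$ over $\Theta$ that accepts exactly the words $\theta_{\tau,1}\cdots\theta_{\tau,|\tau|}$ with $\tau\in K$.

**The transducer.** The states of $T$ are the pairs $(X,p)$, where $X$ is a set of states of $N$ and $p$ is a residue modulo $w$. The start state is $(X_0,0)$, where $X_0$ is the set of initial states of $N$. A pair is final if $X$ contains a final state of $N$.

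For each $C\subseteq\Theta$, let $X_C$ be the set of states reached from $X$ by one edge with label in $C$. We add the transition

$$(X,p),\ \Bigl(\bigwedge_{\theta\in C}\theta\wedge\bigwedge_{\theta\in\Theta\setminus C}\neg\theta\Bigr)\uparrow\bullet\downarrow\{y_{p+1}\}\ \rightarrow\ (X_C,p+1).$$

For any event and valuation, exactly one of these guards holds, so $T$ is deterministic and complete.

By induction on $n$, after reading $t_1\cdots t_n$ the transducer has valuation $\beta_n$ and is in a state $(X,\,n\bmod w)$. Here $X$ is the set of states that $N$ reaches on words $\theta_1\cdots\theta_n$ such that $(t_i,\beta_{i-1})\models\theta_i$ for all $i$. By (2), $\mathit{Lang}(T)=L_{\mathrm{span}}(e,w)$. ∎

## References

[1] E. Alevizos, A. Artikis and G. Paliouras. Complex event recognition with symbolic register transducers: extended technical report. arXiv:2407.02884, 2024. Conference version: *Proc. VLDB Endow.* 17(11):3165–3177, 2024. Our section numbers and comments refer to the report.

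[2] E. Alevizos, A. Artikis and G. Paliouras. Symbolic automata with memory: a computational model for complex event processing. arXiv:1804.09999, 2018.

[3] E. Alevizos, A. Artikis and G. Paliouras. Symbolic register automata for complex event recognition and forecasting. arXiv:2110.04032, 2021.

[4] L. D'Antoni and M. Veanes. The power of symbolic automata and transducers. In *CAV*, LNCS 10426, pages 47–67, 2017.

[5] L. D'Antoni and M. Veanes. Extended symbolic finite automata and transducers. *Formal Methods in System Design* 47, 2015.

[6] D. D'Souza and N. Tabareau. On timed automata with input-determined guards. arXiv:cs/0601096, 2006.

[7] S. Hitarth and M. Praveen. WEX: formal specifications for windows in stream processing. arXiv:2209.04244, 2022.

[8] M. Kaminski and N. Francez. Finite-memory automata. *Theor. Comput. Sci.* 134(2):329–363, 1994.

[9] L. Libkin, T. Tan and D. Vrgoč. Regular expressions for data words. *J. Comput. Syst. Sci.* 81(7):1278–1297, 2015.

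[10] R. Piórkowski. Scoped MSO, register automata, and expressions: equivalence over data words. arXiv:2602.13120, 2026.

[11] M. L. Schmid. Characterising REGEX languages by regular languages equipped with factor-referencing. *Inf. Comput.* 249:1–17, 2016.

[12] F. Vaandrager and A. Midya. A Myhill-Nerode theorem for register automata and symbolic trace languages. arXiv:2007.03540, 2020.
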